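# Large Gradient-Free ALDI Ensembles Equilibrate to the Prior Plus One Outlier: A Scalar Near-Linear Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the large-ensemble equilibrium of continuous-time gradient-free Affine-Invariant Langevin Dynamics (ALDI) for the scalar model $G(u)=Au+\tau u^2$ with Gaussian prior and noise. We fix any $\tau\neq0$ and assume that $G'$ does not vanish at the prior mean. For large ensemble size $J$ the sampler is ergodic, but its invariant law asymptotically ignores the observation. With probability tending to one, $J-1$ particles are close to independent prior draws, and the remaining particle sits at an explicit distance of order $J^{1/3}$. Computed from such an ensemble, the Gaussian upper estimator of the Expected Information Gain (EIG) grows like $\frac16\log J$ and the lower estimator like $J^{1/3}$. For small $\tau\ne0$, the upper estimator reverses the ranking of designs whose slopes are positive and at most the slope already used.

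**Key words.** Bayesian experimental design, ensemble Kalman sampler, invariant measure, condensation

**AMS subject classifications.** 62K05, 62F15, 65C35, 60J60

## 1. Introduction

Sequential Bayesian Optimal Experimental Design (BOED) alternates between sampling the current posterior and using the samples to choose the next experiment. Gruhlke, Hanu, Schillings and Wacker [10] perform both tasks without derivatives. They sample with gradient-free ALDI, fit a Gaussian to simulated parameter–data pairs, and obtain upper and lower estimators of the EIG.

They justify the Gaussian fit for near-linear models $Au+\tau F(u)$, where the bounds close as $\tau\to0$ up to sampling error. They also point out that gradient-free ALDI has no guarantee when $\tau\ne0$. Since it is exact at $\tau=0$, one might expect a long run with many particles to have a small error when $\tau$ is small.

We show that no such guarantee holds, even for the near-linear test model of [10, Section 7.2]. At equilibrium, one particle cancels the empirical covariance between parameter and model output. The data enter the dynamics only through a term multiplied by this covariance, so the other particles sample the prior.

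### 1.1. Literature overview

The ensemble Kalman sampler was introduced in [8]. ALDI [9] adds a finite-ensemble correction. Its gradient-based form preserves the product posterior, and [9] notes that the gradient-free form loses this property for nonlinear maps. Ergodicity [9], propagation of chaos [17] and, recently, geometric ergodicity [16] are known for the gradient-based dynamics under conditions on the potential. The mean-field analysis in [5] concerns linear maps, for which the two forms agree.

For nonlinear maps, the large-ensemble Kalman update generally differs from Bayes' rule [6], and gradient-free samplers have been observed to fail on multimodal targets [14]. On the positive side, [3] proves accuracy of the discrete-time mean-field ensemble Kalman filter for small bounded perturbations of affine models. A quadratic perturbation lies outside that class.

The closest phenomenon we know is *ensemble clustering*, in which a deterministic square-root filter splits into one outlier and a cluster [1, 12]. Those studies are largely numerical, and [1] finds the effect to be transient and absent from the stochastic filter. Here it is the equilibrium of a stochastic method. A static analogue is condensation under moment constraints, where one variable carries an excess moment [4, 15]. We do not use those results, because our invariant law has no known formula. We know of no earlier determination of the large-ensemble equilibrium of gradient-free ALDI for a nonlinear map.

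### 1.2. Main ideas and contributions of the paper

For a quadratic model, the data term is a Riccati vector field with one coefficient shared by all particles. If that coefficient remained appreciable, noise would push some particle onto a trajectory that blows up. It is therefore small, which requires outliers. In the classical reciprocal coordinate for Riccati equations, the data term is a common translation and the prior term separates particles. This leaves room for only one outlier.

For the scalar model in continuous time, under Assumption 2.1, we obtain the following.

- *The equilibrium.* For large $J$ there is a unique invariant law on non-collapsed ensembles. We describe all $J$ particles under this law, with error bounds (Theorem 2.2).
- *A lower bound on the sampling error.* The limiting Wasserstein error is the full distance between prior and posterior. For $A\ne0$ it does not vanish as $\tau\to0$ (Corollary 2.3).
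- *Consequences for design.* We find the leading asymptotics of both EIG estimators at equilibrium and exhibit a reversed ranking of designs (Theorem 5.1 and Corollary 5.2).

Section 2 states the main result. Section 3 gives bounds uniform in $J$, and Section 4 identifies the outlier. Section 5 treats the EIG, and Section 6 concludes. The proofs for Section 3 are in Appendix A.

### 1.3. Notation

Empirical moments are normalized by $1/J$, and a bar denotes an ensemble average. We write $\langle t\rangle=(1+t^2)^{1/2}$ and $W_2$ for the quadratic Wasserstein distance. Positive constants $K$ (large) and $k$ (small) may change between occurrences. They depend on the model and the data, but never on $J$, which is always taken sufficiently large. An event has *overwhelming probability* if its complement has probability $O(J^{-n})$ for every $n$.

## 2. Gradient-free ALDI and its equilibrium

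Consider $y=G(u)+\eta$ with prior $\mu_0=\mathcal N(m_0,\sigma_0^2)$ and noise $\eta\sim\mathcal N(0,\Gamma)$, where $\sigma_0,\Gamma>0$. Fix an observation $y^\dagger$. Let $\mu_1$ be the posterior and $\pi_1$ its density.

**Assumption 2.1.** The parameter is scalar, $G(u)=Au+\tau u^2$, $\tau\neq0$, and $A+2\tau m_0\neq0$.

Gradient-free ALDI ([9], [10, Section 4.2.2]) has the law of

$$
du^{(j)}=\Big[-\frac{\widetilde C_{uG}}{\Gamma}\big(G(u^{(j)})-y^\dagger\big)-\frac{\widetilde C_u}{\sigma_0^2}(u^{(j)}-m_0)+\frac2J(u^{(j)}-\bar u)\Big]dt+\sqrt{2\widetilde C_u}\,dW^{(j)}. \tag{2.1}
$$

Here $\widetilde C_u$ is the empirical variance, $\widetilde C_{uG}$ is the empirical covariance of $u$ and $G(u)$, and the Brownian motions are independent. The state space is $\mathcal X_J=\{u\in\mathbb R^J:\widetilde C_u>0\}$. Set

$$
\rho=\frac{\sigma_0^2(A+2\tau m_0)}{\tau}.
$$

Cube roots are real throughout.

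**Theorem 2.2.** *Let Assumption 2.1 hold. For all sufficiently large $J$:*

1. *Equation (2.1) has a global solution in $\mathcal X_J$ and a unique invariant probability measure $\Pi_J$ there. From every initial ensemble in $\mathcal X_J$, its law converges to $\Pi_J$ in total variation.*
2. *One can couple $u\sim\Pi_J$ with independent prior draws $\zeta^{(1)},\dots,\zeta^{(J)}$ so that, with probability at least $1-KJ^{-1/3}$, there is an index $j_*$ with*

$$
\max_{j\ne j_*}|u^{(j)}-\zeta^{(j)}|\le KJ^{-1/3}\log^2J,\qquad
\big|u^{(j_*)}+(\rho J)^{1/3}\big|\le K\log^4J .
$$

Neither $y^\dagger$ nor $\Gamma$ appears in the leading terms.

**Corollary 2.3.** *Under Assumption 2.1, the empirical measure $\mu^J$ of $u\sim\Pi_J$ satisfies $W_2(\mu^J,\mu_1)\to W_2(\mu_0,\mu_1)$ in probability. If $A\ne0$, then*

$$
\liminf_{\tau\to0}W_2(\mu_0,\mu_1)\ge\sigma_0-\sigma_1>0,\qquad \sigma_1^{-2}=\sigma_0^{-2}+A^2/\Gamma .
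$$

*Proof.* On the event in Theorem 2.2, $J^{-1}\sum_j|u^{(j)}-\zeta^{(j)}|^2\le KJ^{-1/3}$. The law of large numbers then gives $W_2(\mu^J,\mu_0)\to0$. The distance $W_2$ dominates the difference of standard deviations, and the standard deviation of $\mu_1$ tends to $\sigma_1$ by dominated convergence. ∎

Thus, for $A\neq0$, the equilibrium error has no bound of the form $\omega(\tau)+\epsilon(J,\tau)$ with $\omega(\tau)\to0$ as $\tau\to0$ and $\epsilon(J,\tau)\to0$ as $J\to\infty$.

**Remark 2.4 (several observations).** Suppose that $y_i^\dagger$ is observed for $G_i(u)=A_iu+\tau u^2$, $i=1,\dots,n$, and ALDI is applied to the stacked model. Let $\hat A,\hat G,\hat y$ be averages over $i$, and put $d_i=A_i-\hat A$. Then

$$
\sum_i\widetilde C_{uG_i}\big(G_i(u)-y_i^\dagger\big)=n\widetilde C_{u\hat G}\big(\hat G(u)-\hat y\big)+\widetilde C_u\sum_id_i(d_iu-y_i^\dagger).
$$

This gives (2.1) with noise variance $\Gamma/n$ and prior $\mathcal N(\hat m,\hat\sigma^2)$, where

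$$
\hat\sigma^{-2}=\sigma_0^{-2}+\Gamma^{-1}\sum_i d_i^2,\qquad
\hat m=\hat\sigma^2\Big(m_0\sigma_0^{-2}+\Gamma^{-1}\sum_i d_iy_i^\dagger\Big).
$$

Theorem 2.2 applies if $\hat A+2\tau\hat m\ne0$. In particular, after any fixed number of repetitions of one experiment, the limit is still $\mu_0$.

## 3. Bounds uniform in the ensemble size

### 3.1. Normal form

Put $x_j=\pm(u^{(j)}+A/(2\tau))/\sigma_0$. Choose the sign so that the prior becomes $\mathcal N(\theta,1)$ with $\theta>0$, which Assumption 2.1 allows. Define

$$
\lambda=\frac{\tau^2\sigma_0^4}{\Gamma},\qquad \kappa=\frac{y^\dagger+A^2/(4\tau)}{\tau\sigma_0^2}.
$$

We use the ensemble statistics

$$
m=\bar x,\quad \xi_j=x_j-m,\quad C=\overline{\xi^2},\quad r=\overline{\xi^3}/C,\quad q=\overline{\xi^4}/C,\quad H=m^2+q,
$$

$$
c=\overline{\xi x^2}=2mC+\overline{\xi^3},\qquad \beta=c/C=2m+r .
$$

Cauchy–Schwarz applied to $\overline{\xi(\xi^2-C)}$, together with $\max_j\xi_j^2\le JC$, gives

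$$
r^2+C\le q\le JC,\qquad \beta^2\le8H. \tag{3.1}
$$

In these coordinates (2.1) has generator $C\mathcal L$, where $\mathcal L$ generates

$$
dx_j=\Big[-\lambda\beta(x_j^2-\kappa)-(x_j-\theta)+\frac{2\xi_j}{JC}\Big]ds+\sqrt2\,dW_j. \tag{3.2}
$$

The two processes differ by the time change $ds=C\,dt$.

**Lemma 3.1.** *We have*

$$
\begin{aligned}
\mathcal Lm&=-\lambda\beta(m^2+C-\kappa)-(m-\theta),&|\nabla m|^2&=1/J,\\
\mathcal LC&=-2\lambda\beta^2C-2(C-1)+2/J,&|\nabla C|^2&=4C/J,\\
\mathcal Lc&=-\lambda Pc-3c+2\theta C+4m+(4m+6r)/J,\quad&|\nabla c|^2&\le KCH/J,
\end{aligned}
$$

*where $P=10m^2+10mr+3q-C-2\kappa\ge H/5-2|\kappa|$.*

### 3.2. A Lyapunov function

The Lyapunov functions in [9, 16] penalize a small covariance. We need a measure of spread that is less sensitive to outliers. Define $S>0$ by

$$
\frac1J\sum_j\langle\xi_j/S\rangle=2 .
$$

The function $S$ is smooth on $\mathcal X_J$, translation invariant and homogeneous of degree one. Jensen's inequality gives $3S^2\le C$. Let

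$$
V=\log(1+m^2)-\log S+\delta(c^2+K_1C^2),\qquad \Xi=1+c^2H+C^2+S^{-2}.
$$

The leading contributions of the data term to the first two summands of $V$ cancel. For fixed $\delta,K_1>0$, every sublevel set of $V$ is compact in $\mathcal X_J$. On such a set, $|m|,|c|,C,C^{-1},S^{-1}$ are bounded independently of $J$.

**Proposition 3.2.** *There are constants $\delta,K_1,K_0$, independent of $J$, such that*

$$
\mathcal LV\le K\mathbf 1_{\{V<K_0\}}-k\,\Xi .
$$

**Proposition 3.3.** *Part 1 of Theorem 2.2 holds, and so does its analogue for (3.2). The invariant law $\widehat\Pi_J$ of (3.2) satisfies $d\Pi_J\propto C^{-1}d\widehat\Pi_J$. The stationary solution of (3.2) satisfies*

$$
\mathbb E\big[\Xi\,\mathbf 1_{\{V\ge K_0+1\}}\big]+\mathbb P\Big(\sup_{0\le s\le1}V(x(s))\ge K_0+2\Big)\le Ke^{-kJ}. \tag{3.3}
$$

## 4. Formation of a single outlier

Let $(x(s))_{s\in\mathbb R}$ be the stationary solution of (3.2). Using its Brownian motions, define

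$$
O_j(s)=\theta+\sqrt2\int_{-\infty}^se^{-(s-v)}\,dW_j(v).
$$

These are independent Ornstein–Uhlenbeck processes with marginal $\mathcal N(\theta,1)$, and $(x,O)$ is jointly stationary.

A property holds *persistently* if, with overwhelming probability, it holds for all $s\in[0,1]$. By stationarity and a union bound, it then holds with overwhelming probability throughout any given interval of length polynomial in $J$. By (3.3) and (3.1), persistently

$$
|m|+|c|+|\beta|+C+C^{-1}\le K,\qquad \max_j|x_j|\le K\sqrt J,\qquad k\le q\le KJ. \tag{4.1}
$$

In martingale estimates, we stop the process when (4.1) first fails. We also have, persistently,

$$
\max_j|O_j|\le\log J,\qquad \big|\overline{(O-\theta)^3}\big|\le J^{-2/5},\qquad \overline{(O-\theta)^4}\le4. \tag{4.2}
$$

The first bound follows from Gaussian tails of the supremum. The others follow from Hoeffding's inequality after truncation at $\log J$, applied on a grid of mesh $J^{-2}$, and the Brownian modulus of continuity.

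### 4.1. The cross-covariance is small

**Lemma 4.1.** *With overwhelming probability, every interval $[s_1,s_2]\subset[-1,1]$ on which $|c|\ge J^{-2/5}$ satisfies*

$$
|c(s_2)|\le|c(s_1)|+K(s_2-s_1)+J^{-2/5}-\frac{\lambda}{10}\int_{s_1}^{s_2}q|c|\,ds. \tag{4.3}
$$

*If $q\ge q_*$ persistently for a deterministic $q_*\in(0,J^{1/3}]$, then $|c|\le K/q_*$ persistently.*

*Proof.* By Lemma 3.1 and (4.1), $\operatorname{sgn}(c)\mathcal Lc\le K-\lambda q|c|/5$. The martingale part $M$ of $c$ has quadratic variation rate at most $Kq/J$.

Apply the exponential supermartingale inequality with parameters $\pm\sqrt J$, starting from each point of $J^{-1}\mathbb Z\cap[-1,1]$. The integral of $q$ over a grid cell is bounded. Hence, with overwhelming probability,

$$
|M(s_2)-M(s_1)|\le KJ^{-1/2}\Big(\log^2J+\int_{s_1}^{s_2}q\,ds\Big)
$$

for all $s_1\le s_2$ in $[-1,1]$. Where $|c|\ge J^{-2/5}$, half of the damping absorbs the integral. This proves (4.3).

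For the second claim, put $b=K'/q_*$ with $K'$ large, and suppose $|c(s)|>b$ for some $s\in[0,1]$. If $|c|>b$ throughout $[s-1,s]$, the right side of (4.3) on that interval is negative, which is impossible. Applying (4.3) from the last time at which $|c|=b$ gives $|c(s)|\le b+J^{-2/5}\le2b$. ∎

**Lemma 4.2.** *Persistently, $|c|\le(\log J)^{-1/6}$.*

*Proof.* Put $b=(\log J)^{-1/6}$, $h=b/K'$ and $R=\sqrt{h\log J}$, with $K'$ large. Then $bR$ is of order $(\log J)^{1/4}$.

Fix $t\in h\mathbb Z\cap[-1,1]$. By (4.1) and Chebyshev's inequality, at least $J/2$ particles satisfy $|x_j(t)|\le K$. Given the past, each of them independently has probability at least $J^{-1/2}$ of satisfying

$$
\sqrt2\big(W_j(t+h)-W_j(t)\big)\le-R,\qquad \sup_{t+h\le v\le t+2h}\sqrt2\,|W_j(v)-W_j(t+h)|\le1 .
$$

With overwhelming probability such a particle exists for every grid point $t$. The same is true with the sign of $W_j$ reversed.

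Suppose that $c(s)>b$ for some $s\in[0,1]$. By (4.3), $c\ge b/2$ on $[s-3h,s]$, and this interval contains some $[t,t+2h]$ with $t\in h\mathbb Z$. There the drift of each particle is at most

$$
-kbx_j^2+K(1+|x_j|)\le-\tfrac12kbx_j^2+K/b .
$$

The particle selected above therefore has $x_j(t+h)\le K-R$.

On $[t+h,t+2h]$ put $Z(v)=-x_j(v)+\sqrt2(W_j(v)-W_j(t+h))$. It starts above $R/2$. Since $bR\to\infty$, it satisfies $Z'\ge kbZ^2$ whenever $Z\ge R/2$. Thus it blows up within time $K/(bR)=o(h)$, contradicting (4.1). The case $c(s)<-b$ is the same with signs reversed. ∎

### 4.2. Distant particles separate

**Lemma 4.3.** *There is a constant $L$ such that, with overwhelming probability:*

1. *at most four particles stay outside $[-L,L]$ throughout $[0,\log^2J]$;*
2. *at most one particle stays outside $[-L,L]$ throughout $[0,J^3]$.*

*Proof.* For $|x|\ge L$ set $w=1/x$ and $z=\int_0^w(1-\kappa v^2)^{-1}dv$. Then $dz/dx=-1/(x^2-\kappa)$, and $w=z+O(z^3)$ is an analytic function of $z$ near zero. Itô's formula gives

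$$
dz_j=\big(\lambda\beta+f_s(z_j)\big)ds-\gamma_j\,dW_j,\qquad \gamma_j=\frac{\sqrt2}{x_j^2-\kappa},
$$

where

$$
f_s(z)=\frac{w-\theta w^2}{1-\kappa w^2}+\frac{2w^3}{(1-\kappa w^2)^2}-\frac{2}{JC}\,\frac{w-mw^2}{1-\kappa w^2}.
$$

For large $L$, (4.1) gives $f_s'\ge1/2$ on the whole interval corresponding to $|w|\le1/L$. It also gives $\gamma_j^2=2z_j^4(1+O(L^{-2}))\ge kJ^{-2}$.

Fix $n\in\{2,5\}$ particles, and stop when one of them enters $[-L,L]$ or (4.1) fails. Let $\hat z$ be the average of their coordinates and put $Y=\sum_i(z_i-\hat z)^2\le1$. The common drift $\lambda\beta$ does not affect $Y$. Hence $Y$ has drift at least $Y+(n-1)\gamma_{\min}^2$ and quadratic variation rate at most $4\gamma_{\max}^2Y$.

For $n=2$ the drift is at least $kJ^{-2}$. From any state, the expected stopping time is therefore at most $KJ^2$. By the Markov property, it exceeds $J^3$ with probability at most $Ke^{-kJ}$. A union bound over pairs proves part 2.

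For $n=5$, the drift of $F=(J^{-3}+Y)^{-1/2}$ is at most

$$
-\frac{Y+4\gamma_{\min}^2-3\gamma_{\max}^2}{2(J^{-3}+Y)}\,F .
$$

If $\gamma_{\max}^2\le\frac76\gamma_{\min}^2$, the numerator is at least $Y+\gamma_{\min}^2/2$. Otherwise, for large $L$, we have $\max_i|z_i|\ge1.03\min_i|z_i|$. Then $Y$ exceeds an absolute constant times $\max_iz_i^2$, and increasing $L$ gives $3\gamma_{\max}^2\le Y/2$.

In both cases the drift is at most $-F/4$. Since $1/2\le F\le J^{3/2}$, the stopping time exceeds $T$ with probability at most $2J^{3/2}e^{-T/4}$. Take $T=\log^2J$ and sum over the sets of five particles. ∎

### 4.3. Comparison with independent prior samples

For $T,\ell>0$, let $\mathcal E(T,\ell)$ be the set of indices $j$ for which $x_j$ avoids $[-L,L]$ throughout $[-2T,-T]$ or $\sup_{[-2T,1]}|O_j|>\ell$.

**Lemma 4.4.** *Let $b,\ell,T$ be deterministic, with $b\ge J^{-2/5}$, $\ell\to\infty$, $b\ell^4\to0$ and $\log^2J\le T\le J^3$. Suppose that $|c|\le b$ persistently, and put $\mathcal E=\mathcal E(T,\ell)$. With overwhelming probability, for all $s\in[0,1]$,*

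$$
|m-\theta|+|C-1|\le Kb,\qquad \max_{j\notin\mathcal E}|x_j-O_j|\le Kb\ell^2, \tag{4.4}
$$

$$
\frac1J\sum_{j\in\mathcal E}\big[(x_j-\theta)^3-(O_j-\theta)^3\big]=-2\theta+O(b\ell^4). \tag{4.5}
$$

*Proof.* By Lemma 3.1, the drifts of $m$ and $C$ are $-(m-\theta)+O(b)$ and $-2(C-1)+O(b)$. On $[-\log^2J,1]$ their martingale parts have quadratic variation at most $K\log^2J/J$. With overwhelming probability they are therefore bounded by $J^{-2/5}$. Variation of constants gives the first bound in (4.4).

Since $\overline{\xi^3}=c-2mC$, it follows that

$$
\overline{(x-\theta)^3}=-2\theta+O(b). \tag{4.6}
$$

Let $j\notin\mathcal E$ and $e_j=x_j-O_j$. At some $s_0\in[-2T,-T]$ we have $|e_j|\le2\ell$. The noise cancels in $e_j$, and $|e_j'+e_j|\le Kb\ell^2$ as long as $|e_j|\le3\ell$. Thus the level $3\ell$ is not reached before time $1$, and

$$
|e_j(s)|\le2\ell e^{-(s-s_0)}+Kb\ell^2 .
$$

This proves the second bound in (4.4). For these indices, $(x_j-\theta)^3-(O_j-\theta)^3=O(b\ell^4)$. Combining this with (4.6) and (4.2) gives (4.5). ∎

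*Proof of Theorem 2.2.* Part 1 is contained in Proposition 3.3. For part 2 we apply Lemma 4.4 three times and then undo the time change.

*Step 1: few outliers.* By Lemma 4.2 we may take $b=(\log J)^{-1/6}$, $\ell=(\log J)^{1/30}$ and $T=\log^2J$. The events $\{\sup_{[-2T,1]}|O_j|>\ell\}$ are independent, and each has probability at most $KTe^{-k\ell^2}$. Hoeffding's inequality and Lemma 4.3(1) give $|\mathcal E|/J\le(\log J)^{-30}$ with overwhelming probability.

By (4.2) and Hölder's inequality, the terms involving $O_j$ in (4.5) contribute $o(1)$. A second use of Hölder's inequality gives

$$
\theta\le(|\mathcal E|/J)^{1/4}\Big(\overline{(x-\theta)^4}\Big)^{3/4}.
$$

Hence $q\ge k(\log J)^{10}$ persistently. By Lemma 4.1, $|c|\le K(\log J)^{-10}$ persistently.

*Step 2: one outlier.* Take $b=K(\log J)^{-10}$, $\ell=\log J$ and $T=J^3$. By (4.2) and Lemma 4.3(2), $|\mathcal E|\le1$ with overwhelming probability. Since $\theta>0$, equation (4.5) shows that $\mathcal E$ is not empty. Its element $j_*$ satisfies

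$$
(x_{j_*}-\theta)^3=-2\theta J\big(1+O(b\log^4J)\big). \tag{4.7}
$$

Hence $q\ge kJ^{1/3}$ and $|c|\le KJ^{-1/3}$ persistently.

*Step 3: the error bounds.* Repeat Step 2 with $b=KJ^{-1/3}$. With overwhelming probability, (4.4) and (4.7) give $|C-1|\le KJ^{-1/3}$ and

$$
\max_{j\ne j_*}|x_j-O_j|\le KJ^{-1/3}\log^2J,\qquad |x_{j_*}+(2\theta J)^{1/3}|\le K\log^4J .
$$

*Step 4: the original time scale.* The bound on $C-1$, together with (3.3) and $C^{-1}\le\Xi$, gives $\mathbb E|C^{-1}-1|\le KJ^{-1/3}$. So $\Pi_J$ and $\widehat\Pi_J$ are within $KJ^{-1/3}$ in total variation. Combine a maximal coupling of these laws with the joint law of $(x(0),O(0))$. Finally, $u^{(j)}=m_0\pm\sigma_0(x_j-\theta)$ and $\pm2\theta\sigma_0^3=\rho$, with the sign chosen in Section 3.1. ∎

## 5. Consequences for EIG estimation

Let $G(u,p)=A(p)u+\tau u^2$, and suppose that the first experiment used the design $p_1$. The preceding sections apply with $A=A(p_1)$.

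To assess a second design $p$, take $u\sim\Pi_J$ and simulate $y^{(j)}=G(u^{(j)},p)+\eta^{(j)}$. The $\eta^{(j)}$ are independent $\mathcal N(0,\Gamma)$ variables, independent of $u$. They may be shared between designs or redrawn. Let $\tilde\pi$ be the Gaussian with the empirical mean and covariance of the pairs $(u^{(j)},y^{(j)})$. The estimators in [10, Section 6], which are sample versions of the variational bounds in [2, 7], are

$$
\mathrm{UB}(p)=\frac1J\sum_j\log\frac{\mathcal N(y^{(j)};G(u^{(j)},p),\Gamma)}{\tilde\pi(y^{(j)})},\qquad
\mathrm{LB}(p)=\frac1J\sum_j\log\frac{\tilde\pi(u^{(j)}\mid y^{(j)})}{\pi_1(u^{(j)})}.
$$

The design step of [10] uses $\mathrm{UB}$ as its EIG estimate.

**Theorem 5.1.** *Let Assumption 2.1 hold for $A=A(p_1)$, and set $v_J=\tau^2|\rho|^{4/3}J^{1/3}/\Gamma$. For each fixed $p$, in probability as $J\to\infty$,*

$$
\mathrm{UB}(p)-\tfrac12\log v_J\to0,\qquad \frac{\mathrm{LB}(p)}{v_J}\to\frac12,
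$$

$$
v_J\big(\mathrm{UB}(p)-\mathrm{UB}(p_1)\big)\to\frac{\sigma_0^2}{2\Gamma}\big(A(p)-A(p_1)\big)^2. \tag{5.1}
$$

*Proof.* All limits are in probability. By Theorem 2.2, $\bar u\to m_0$ and $\widetilde C_u\to\sigma_0^2$. The third central moment tends to $-\rho$, and the fourth is $|\rho|^{4/3}J^{1/3}(1+o(1))$. For $G=G(\cdot,p_1)$, with empirical variance $\widetilde C_G$, this gives

$$
\widetilde C_{uG}\to(A+2\tau m_0)\sigma_0^2-\tau\rho=0,\qquad \widetilde C_G=\Gamma v_J(1+o(1)).
$$

Conditioning on $u$ shows that the empirical covariance of $G(u,p)$ and $\eta$ is $O_{\mathbb P}(\sqrt{v_J/J})=o(1)$. Therefore $\widetilde C_{uy}=O_{\mathbb P}(1)$ and

$$
\widetilde C_y=\widetilde C_G+\Gamma+\sigma_0^2\big(A(p)-A(p_1)\big)^2+o(1). \tag{5.2}
$$

Because $\tilde\pi$ matches the empirical moments,

$$
\mathrm{UB}(p)=\frac12\log\frac{\widetilde C_y}{\Gamma}+\frac12-\frac{\overline{\eta^2}}{2\Gamma}=\frac12\log\frac{\widetilde C_y}{\Gamma}+O_{\mathbb P}(J^{-1/2}).
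$$

Both claims about $\mathrm{UB}$ follow from (5.2) and $v_JJ^{-1/2}\to0$. Likewise,

$$
\mathrm{LB}(p)=-\tfrac12\log\big(2\pi e(\widetilde C_u-\widetilde C_{uy}^2/\widetilde C_y)\big)-\overline{\log\pi_1(u)}.
$$

The first term converges to a constant, and the second equals $\widetilde C_G/(2\Gamma)+O_{\mathbb P}(1)$. ∎

The lower estimator thus exceeds the upper one by a diverging amount. The gap test in [10] would detect this discrepancy, whose source here is the ensemble rather than the variational family.

**Corollary 5.2.** *Fix $y^\dagger$ and designs with $0<A(p)<A(p')\le A(p_1)$. For every sufficiently small $\tau\ne0$,*

$$
\mathrm{EIG}(p,\mu_1)<\mathrm{EIG}(p',\mu_1),\qquad\text{but}\qquad \lim_{J\to\infty}\mathbb P\big(\mathrm{UB}(p)>\mathrm{UB}(p')\big)=1 .
$$

*Proof.* Assumption 2.1 holds for small $\tau\neq0$, so (5.1) gives the second claim. Under the exact joint law, the variational bounds read

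$$
-\int\pi_1\log\pi_1-\frac12\log\Big(2\pi e\Big(\operatorname{Var}u-\frac{\operatorname{Cov}(u,y)^2}{\operatorname{Var}y}\Big)\Big)\le\mathrm{EIG}(p,\mu_1)\le\frac12\log\frac{\operatorname{Var}y}{\Gamma}.
$$

By dominated convergence, both sides tend to $\frac12\log(1+A(p)^2\sigma_1^2/\Gamma)$ as $\tau\to0$. This limit is strictly increasing in $A(p)>0$. ∎

For example, take the parameters of [10, Section 7.2]: $A(p)=3-2(p-1)^2$, $m_0=2$ and $\sigma_0^2=\Gamma=1$. Let $p_1=1$. For small $\tau\ne0$, the second experiment has EIG close to $\frac12\log1.9\approx0.32$ at $p=1$ and close to $\frac12\log1.1\approx0.05$ at $p=0$. With probability tending to one, the equilibrium ensemble prefers $p=0$.

## 6. Conclusions

The near-linear accuracy established in [10] for exact samples cannot be extended to equilibrium samples of gradient-free ALDI uniformly in the ensemble size. In the scalar quadratic model, under Assumption 2.1, the large-ensemble equilibrium loses the observation however small $\tau\ne0$ is. A positive result must further restrict the nonlinearity, limit $J$ in terms of $\tau$, or modify the sampler.

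Our constants are not uniform in $\tau$, and the ensemble sizes required by the proof are very large. The results therefore do not contradict the experiments in [10]. The size at which the outlier first dominates the equilibrium, the effect of time discretization, and higher-dimensional parameters are not treated here.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

We have $\partial_jm=1/J$, $\partial_jC=2\xi_j/J$ and $\partial_jc=(3\xi_j^2+4m\xi_j-C)/J$. These give the gradient formulas, as well as $\Delta C=2(1-1/J)$ and $\Delta c=4m(1-1/J)$.

The data term of $\mathcal L$ is $-\lambda\beta D$, where $D=\sum_j(x_j^2-\kappa)\partial_j$. Direct calculation gives

$$
Dm=m^2+C-\kappa,\qquad D\xi_j=2m\xi_j+\xi_j^2-C,\qquad DC=2c,
$$

$$
D\overline{\xi^3}=6m\overline{\xi^3}+3\overline{\xi^4}-3C^2.
$$

Hence $Dc=CP$. The prior term sends $(m,C,c)$ to $(\theta-m,\,-2C,\,-3c+2\theta C)$. The correction term sends it to $(0,\,4/J,\,(8m+6r)/J)$. Adding the contributions proves the identities.

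Finally, $10|mr|\le9m^2+\frac{25}9r^2$ and (3.1) give $P+2\kappa\ge m^2+\frac29q\ge H/5$. ∎

### A.2. Proof of Proposition 3.2

*Step 1: derivatives of $S$.* Write $g(t)=\langle t\rangle$ and $t_j=\xi_j/S$. Then

$$
B:=\overline{tg'(t)}=2-\overline{1/g(t)}\in[1,2].
$$

For $v\in\mathbb R^J$ put $\tilde v=v-\bar v$. Differentiating $\overline{g(t)}=2$ twice in the direction $v$ gives

$$
\partial_vS=\frac{\overline{g'(t)\tilde v}}{B},\qquad
\partial_v^2S=\frac{\overline{g''(t)(\tilde v-t\,\partial_vS)^2}}{BS}.
$$

Since $|g'|\le1$, the first formula yields $|\partial_jS|\le2/J$ and $|DS-2mS|\le2C$.

At least half of the indices have $g(t_j)\le4$, and hence $|t_j|\le4$ and $g''(t_j)\ge1/64$. For each such index, keep only the $j$th summand in $\partial_j^2S$. All omitted terms are nonnegative, so $\Delta S\ge(1-9/J)^2/(256S)$. As $|\nabla S|^2\le4/J$, we obtain $\Delta\log S\ge k_0S^{-2}$ for an absolute constant $k_0>0$.

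By homogeneity, the prior and correction terms send $\log S$ to $-1$ and $2/(JC)\ge0$. Therefore

$$
\mathcal L(-\log S)\le2\lambda\beta m+2\lambda|c|/S+1-k_0S^{-2}.
$$

*Step 2: cancellation.* By Lemma 3.1,

$$
\mathcal L\log(1+m^2)\le-2\lambda\beta m-2+\frac2J+K\,\frac{1+|c|+|\beta|}{\langle m\rangle}.
$$

Add the last two inequalities. Young's inequality gives

$$
2\lambda|c|/S\le\tfrac14k_0S^{-2}+Kc^2,\qquad K|c|/\langle m\rangle\le c^2+K/\langle m\rangle.
$$

For a small fixed $\epsilon>0$, if $|c|\le\epsilon$ then $K|\beta|\le K\epsilon/C\le k_0S^{-2}/4$. Otherwise $|\beta|\le3|c|\sqrt H/\epsilon$ by (3.1). Thus

$$
\mathcal L\big(\log(1+m^2)-\log S\big)\le-\frac34+K\,\frac{1+|c|\sqrt H}{\langle m\rangle}+Kc^2-\frac{k_0}{2S^2}. \tag{A.1}
$$

*Step 3: the polynomial terms.* Lemma 3.1 and (3.1) give

$$
\mathcal L(c^2)\le-\tfrac{2\lambda}5c^2H+K\big(c^2+C^2+|cm|+CH/J\big).
$$

We claim that $CH/J\le2C^2+|cm|$. First, $Cq/J\le C^2$. If $m^2\le JC$, then also $Cm^2/J\le C^2$. If $m^2>JC$, then $|r|\le|m|$, so $|c|\ge C|m|$ and $Cm^2\le|cm|$. This proves the claim.

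For any $\epsilon>0$ we have

$$
|cm|\le\epsilon c^2H+K_\epsilon,\qquad c^2\le\epsilon c^2H+K_\epsilon C^2.
$$

For the second inequality, note that $H\le1/\epsilon$ implies $\beta^2\le8/\epsilon$. Consequently $\mathcal L(c^2)\le-\frac\lambda5c^2H+K(1+C^2)$. Lemma 3.1 also gives $\mathcal L(C^2)\le K-3C^2$. For large $K_1$ we obtain

$$
\mathcal L(c^2+K_1C^2)\le K_2-\tfrac\lambda5c^2H-C^2. \tag{A.2}
$$

*Step 4: combination.* Take $\delta=1/(4K_2)$ and add $\delta$ times (A.2) to (A.1). Each of the terms $K|c|\sqrt H/\langle m\rangle$ and $Kc^2$ is at most $\frac{\delta\lambda}{20}c^2H+K/\langle m\rangle$. For the first, this is Young's inequality. For the second, it is immediate when $H$ is large, while bounded $H$ forces bounded $m$ and $c$. Hence

$$
\mathcal LV\le K/\langle m\rangle-2k\,\Xi .
$$

If $\langle m\rangle\Xi\le K/k$, then $m,C,S^{-1}$ and $c^2H$ are bounded. Since $H\ge C\ge3S^2$, so is $c$. Thus $V<K_0$ on this set for a suitable $K_0$. Off this set, $\mathcal LV\le-k\Xi$. ∎

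### A.3. Proof of Proposition 3.3

We use the following standard criterion [11, 13]. Consider a diffusion with smooth coefficients and positive definite diffusion matrix on a connected open set. Suppose that a smooth function with compact sublevel sets has drift at most $-k$ outside a compact set. Then the diffusion does not explode and has a unique invariant probability measure. It converges to this measure in total variation from every point and satisfies the ergodic theorem.

The set $\mathcal X_J$ is connected for $J\ge3$. By Proposition 3.2 the criterion applies to $\mathcal L$. It also applies to $C\mathcal L$, because $C\Xi\ge3$.

On $\{V\le K_0+2\}$, the gradient bounds above give $|\nabla V|^2\le K\Xi/J$. With $N=\epsilon J$ and $\epsilon$ small, on this set we therefore have

$$
\mathcal LV+N|\nabla V|^2\le K\mathbf 1_{\{V<K_0\}}-k\,\Xi. \tag{A.3}
$$

For $R>K_0+1$ choose a nonnegative $C^1$ function $\omega$, vanishing for large arguments, such that:

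- $\omega\le1$ on $(-\infty,K_0]$ and $\omega\ge e^N/2$ on $[K_0+1,R]$;
- $\omega'\le N\omega$ everywhere and $\omega'\le0$ on $[K_0+1,\infty)$.

A primitive of $\omega$, composed with $V$, is constant outside a compact set. Stationarity, Proposition 3.2 and (A.3) give

$$
0=\mathbb E\big[\omega(V)\mathcal LV+\omega'(V)|\nabla V|^2\big]\le K-k\,\mathbb E[\omega(V)\Xi].
$$

Letting $R\to\infty$ bounds the first term in (3.3) by $Ke^{-N}$.

By (A.3), $\mathcal Le^{NV}\le KNe^{NK_0}$ on $\{V\le K_0+2\}$. Start from $V\le K_0+1$ and stop at the level $K_0+2$. Dynkin's formula shows that this level is reached by time one with probability at most $e^{-N}+KNe^{-2N}$. This completes (3.3).

In particular, $C^{-1}\le\Xi$ is integrable under $\widehat\Pi_J$. Applying the ergodic theorem to the time change $dt=ds/C$ gives $d\Pi_J\propto C^{-1}d\widehat\Pi_J$. ∎
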